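# Less identification means shorter proofs: Hardness and consistency in structured learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag, Meshi, Jaakkola and Globerson proved that separability of structured training data is NP-hard to decide, and that their pseudo-max estimator is nevertheless consistent on rich input distributions. Their hardness proof uses training examples to fix every parameter of a three-state model. We show that no parameter has to be fixed: binary labels, one example per vertex and a sum of linear inequalities suffice. We also derive their identifiability and consistency results from one short lemma, with no convexity argument.

When tagging a document or segmenting an image, one predicts many interacting labels at once, usually by maximizing a score defined on a graph. Learning asks for a score under which each training label is the maximizer. Sontag et al. [9] established two basic facts about this task. Deciding whether such a score exists is NP-hard (their Theorem 3.1). Yet if the inputs have full support, comparing each label with its single-variable changes recovers the true parameters in the limit (their Sec. 2).

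The hardness proof in [9] has three stages. It puts the parameters in canonical form, forces them to encode Max-Cut using $4n+8|E|$ examples from an identifiability construction, and tests the cut value with a last example. The first two stages rely on the supplementary material. Meshi et al. [7] follow the same plan of fixing the parameters and then testing them, for the problem of learning tree predictors. Related hardness results concern testing optimality under a given score [5] and inverse integer optimization [3].

Our main simplification removes the first two stages. Edge interactions contribute nothing to the score of an independent set, so there is no need to learn anything about them. For the node weights, one-sided bounds are enough, and examples labeled by a single vertex supply these. From [9] we keep the idea of a last example whose label scores just below the target value. Enforcing independence by edge penalties is standard [2]. The only external result we use is that deciding whether a graph has an independent set of a given size is NP-complete (this is Clique [6] in the complement graph).

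For consistency, the underlying idea belongs to [9, Sec. 2.1]: large input fields freeze all variables but one. It resembles "identification at infinity" in econometrics [4]. The authors of [9] remark that it gives consistency if their chosen examples can be sampled, and they treat densities by a separate strict convexity argument. We apply it to open sets of inputs and to differences of whole scores, so that one argument covers both results for any number of states.

## 1 Pseudo-max setting

Let $G=(V,E)$ have $n$ vertices, each carrying a variable $y_i\in\{0,\dots,k-1\}$, where $k\ge2$. The discriminant function is

$$f(y;x,\theta)=\theta(y)+\sum_i x_i(y_i),\qquad \theta(y)=\sum_{ij\in E}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i).\tag{1}$$

Adding a constant to $x_i(\cdot)$ changes no score difference, so we identify inputs that differ in this way. Parameters are *canonical* if each potential vanishes whenever one of its arguments is $0$. The *Ising model* is the canonical binary case without node parameters, $f(y;x,J)=\sum_{ij\in E}J_{ij}y_iy_j+\sum_i x_iy_i$.

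Examples $\{(x^m,y^m)\}_{m=1}^M$ are *separable* if some $\theta$ has $y^m=\arg\max_y f(y;x^m,\theta)$ for all $m$. Our results hold whether or not ties are allowed.

Call two assignments *neighbors* if they differ in exactly one variable. The pseudo-max objective of [9], an analogue of pseudo-likelihood [1], is¹

$$\ell_{ps}(\theta)=\frac1M\sum_{m}\sum_{i}\max_{y_i}\big[f(y^m_{-i},y_i;x^m,\theta)-f(y^m;x^m,\theta)\big].\tag{2}$$

It is non-negative. Its zero set $\Theta_{ps}$ consists of the parameters satisfying the *pseudo-max constraints*: each $y^m$ scores at least as high as all its neighbors.

## 2 Consistency from Neighboring Assignments

In this section labels maximize $f(\cdot\,;x,\theta^*)$, with ties broken by any fixed ordering. For a candidate $\theta$ we write $d=\theta-\theta^*$.

The two-variable Ising model shows the mechanism. If $x_2>|J^*|$, then $y_2=1$, and $y_1$ reports which side of $-J^*$ the input $x_1$ lies on. One example slightly to each side confines $J$ to a short interval. Sec. 2.1 makes this general, and Sec. 2.2 observes that random data eventually supplies such examples.

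### 2.1 Identifiability of Score Differences

**Lemma 2.1.** *Let $y,z$ be neighbors and $\epsilon>0$. There is a non-empty open set of inputs $x$, all labeled $y$, for each of which the pseudo-max constraints of $(x,y)$ imply $d(z)-d(y)<\epsilon$.*

*Proof.* Take the inputs at which, under $\theta^*$, the assignment $y$ is the unique maximizer and beats $z$ by less than $\epsilon$. Finitely many strict linear inequalities define this set, so it is open.

To find a point in it, first adjust the field at the variable where $y$ and $z$ differ so that $y$ beats $z$ by $\epsilon/2$. Then lower every $x_j(a)$ with $a\notin\{y_j,z_j\}$ by a large constant. This penalizes every assignment except $y$ and $z$.

At any $x$ in the set, the constraint comparing $y$ with $z$ gives

$$0\le f(y;x,\theta)-f(z;x,\theta)<\epsilon+d(y)-d(z).\qquad\square$$

**Proposition 2.2.** *For canonical $\theta^*$ and $\epsilon>0$, there are $N=2|V|(k-1)+2|E|(k-1)^2$ non-empty open sets with the following property. If each contains a training input, then every canonical $\theta\in\Theta_{ps}$ satisfies $\|\theta-\theta^*\|_\infty<2\epsilon$.*

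*Proof.* List assignments by their non-zero entries, so that $[i{:}a]$ has state $a$ at $i$ and $0$ elsewhere. For each vertex $i$, edge $ij$ and non-zero states $a,b$, apply the lemma in both orders to the pairs $\{\mathbf 0,[i{:}a]\}$ and $\{[i{:}a],[i{:}a,\,j{:}b]\}$. This uses $N$ sets and gives

$$|d_i(a)|<\epsilon,\qquad |d_j(b)+d_{ij}(a,b)|<\epsilon.$$

Hence $|d_{ij}(a,b)|<2\epsilon$. $\square$

Choosing one point from each set recovers Proposition 2.1 of [9], with the same number of examples.

### 2.2 Consistency via Open Sets

**Theorem 2.3.** *Let $\mathcal C$ be any class of canonical parameters containing $\theta^*$, such as the Ising models. Draw inputs independently from a distribution that gives every non-empty open set positive probability. Then, almost surely, all minimizers of $\ell_{ps}$ over $\mathcal C$ converge uniformly to $\theta^*$ as $M\to\infty$. Moreover, $\theta^*$ is the unique minimizer of $\mathbb E\,\ell_{ps}$ over $\mathcal C$.*

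*Proof.* Since $\ell_{ps}(\theta^*)=0$, the minimizers are exactly $\mathcal C\cap\Theta_{ps}$. Almost surely, the sample eventually meets all $N$ sets of Proposition 2.2, and from then on every minimizer is within $2\epsilon$ of $\theta^*$. Apply this with $\epsilon=1,\frac12,\frac13,\dots$.

A minimizer of $\mathbb E\,\ell_{ps}$ also has value zero. It therefore satisfies the constraints at almost every input, and in particular at some point of each of the $N$ sets. So it is within $2\epsilon$ of $\theta^*$ for every $\epsilon>0$. $\square$

The consistency result of [9] is the case of Ising models with an everywhere positive density.²

## 3 Hardness without Identification

We now prove Theorem 3.1 of [9], using nothing from Sec. 2. As in the original reduction, the graph is part of the instance and the parameters in Eq. 1 are unrestricted.

**Theorem 3.1.** *For every fixed $k\ge2$, deciding whether a set of examples on a given graph is separable is NP-hard,³ even with only one example per vertex.*

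*Proof.* Let $H$ be a graph and $1\le K\le|V(H)|$. We construct examples that are separable if and only if $H$ has no independent set of size $K$.

Form $G$ by adding a vertex $s$ adjacent to every vertex of $H$. A set $S$ of vertices will stand for the assignment that is $1$ on $S$ and $0$ elsewhere. We write $x_i$ for $x_i(1)$ and set all other input fields to zero. With $\epsilon=1/(5K)$, the examples are:

| Example | Label | Input |
|---|---|---|
| $v$, for each $v\in V(H)$ | $\{v\}$ | $\epsilon$ at $v$, and $-\epsilon$ elsewhere |
| $s$ | $\{s\}$ | $K-\frac12$ at $s$, and $1$ elsewhere |

*Suppose $H$ has no independent set of size $K$.* Set $\theta_{ij}(1,1)=-(K+1)$ on every edge, $\theta_i(a)=-1$ for any states $a\ge2$, and all other parameters to zero. Changing a state $a\ge2$ to $0$ raises the score. So does removing an endpoint of an edge inside $S$, since no input exceeds $K$. Every maximizer is therefore an independent set $S$ of $G$, with score $\sum_{i\in S}x_i$.

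In example $v$, the unique best such set is $\{v\}$. In example $s$, the label scores $K-\frac12$, while every other independent set lies in $H$ and scores at most $K-1$. Thus the data is separable, with no ties.

*Suppose $H$ has an independent set $I$ of size $K$,* and suppose some $\theta$ makes every label a maximizer, possibly with ties. Any function of two bits is a linear combination of $1,y_i,y_j,y_iy_j$, and on an independent set the product $y_iy_j$ vanishes for every edge. So there are numbers $c$ and $w_i$, depending only on $\theta$, with

$$f(S;x,\theta)=c+\sum_{i\in S}(w_i+x_i)\qquad\text{for every independent set }S.$$

In example $v$, comparing the label with $\emptyset$ and with $\{s\}$ gives

$$w_v\ge-\epsilon,\qquad w_v\ge w_s-2\epsilon.$$

Add the second inequality for one vertex of $I$ to the first inequality for the other $K-1$ vertices. This yields $\sum_{v\in I}w_v\ge w_s-(K+1)\epsilon$. But then, in example $s$,

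$$f(I;x^s,\theta)-f(\{s\};x^s,\theta)=\sum_{v\in I}w_v-w_s+\tfrac12\ \ge\ \tfrac12-\frac{K+1}{5K}\ >\ 0,$$

so the label $\{s\}$ is not a maximizer. This is a contradiction. $\square$

The same proof covers two variants. For $k=2$ the separating parameters form an Ising model, so hardness holds within that class too. Also, all scores under these parameters are multiples of $1/(10K)$. Multiplying inputs and parameters by $10Kn$ therefore gives polynomially bounded integers and a margin of at least $n$. Hence it is equally hard to decide separability with a zero-one or Hamming margin.

## 4 Discussion

Consistency requires examples that locate the parameters, but hardness does not. Once an independent set of size $K$ exists, just $K+1$ training constraints are contradictory, and none of them involves an edge interaction.

The reduction also shows how little a pseudo-max solution certifies on a finite sample. The parameters displayed in the proof lie in $\Theta_{ps}$ for every $H$, because each $\{v\}$ is always optimal and $\{s\}$ always beats its neighbors. Separability thus stays hard even when a minimizer of $\ell_{ps}$ is supplied. Finite-sample guarantees need further structure, such as the conditions studied by Samdani and Roth [8].

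## Footnotes

¹ As in the consistency analysis of [9], there is no margin term.

² Strict convexity of the expected Ising objective, an intermediate step in [9], is not needed here, but it also has a short proof. Each term of Eq. 2 is convex in $J$ and at most $\|J-J^*\|_1$, so the expectation is finite and convex. Let $J_{ij}\ne J'_{ij}$ and $B=\|J^*\|_1$. Consider the open box where $x_j>B$, $x_l<-B$ for $l\ne i,j$, and $x_i$ is strictly between $-J_{ij}$ and $-J'_{ij}$. There the label $y$ has $y_j=1$ and $y_l=0$, so the $i$th term is $\max\{0,(1-2y_i)(x_i+J_{ij})\}$. Its linear argument has opposite signs at $J$ and $J'$. The convexity inequality is therefore strict on a set of positive probability.

³ Both our reduction and that of [9] send yes-instances to *non*-separable data. Precisely, both show that separability is coNP-hard under many-one reductions, and hence NP-hard under Turing reductions.
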